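\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{mydef}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Competitive Resource Allocation for Loss Tolerant Multicast over Arbitrary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicast video user can tolerate the loss of a fraction of its packets, provided that the losses do not accumulate in a short period. Zuhra, Chaporkar and Karandikar proved that Maximum Weight (MW) allocation meets the long run tolerances when the channel states are i.i.d.\ and the tolerances are strictly feasible. We remove both assumptions and bound the loss in every time window. The cost of a policy is the largest amount by which any user exceeds its loss allowance in any window. We give a deterministic online policy that observes the current channel state and, on every channel sequence, has cost at most $M^{M/6}2^{O(M)}(V^\star+1)$. Here $M$ is the number of users and $V^\star$ is the cost of the best schedule that knows the future. The policy is also throughput optimal for i.i.d.\ channels. The exponent $1/6$ is optimal in the worst case: with one group, two resource blocks and tolerances $1/2$, every randomized online policy has competitive ratio at least $M^{M/6}2^{-O(M)}$. In the same system, MW with constant token arrivals has ratio at least $M^{M/2}2^{-O(M)}$. Our policy is a bipartite matching with new weights, for which we do not have a polynomial time algorithm.
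\end{abstract}

\section{Introduction}
When many users of a cell watch the same live video, the base station can serve them with one transmission. In evolved Multimedia Broadcast Multicast Services (eMBMS), the User Equipments (UEs) of a stream share a Physical Resource Block (PRB). Different PRBs reach different members of the group, so each allocation decides who loses the current packet.

Zuhra, Chaporkar and Karandikar~\cite{source} gave each UE a loss tolerance and represented it by a token queue. Their main result is that the Maximum Weight (MW) policy and a priority variant are throughput optimal. The proof applies to independent and identically distributed (i.i.d.) channel states and to tolerances that can be met with positive slack, and it compares policies through long run averages.

Channels affected by mobility or interference need not follow a fixed distribution, and a viewer notices a bad minute even if the average is acceptable. We therefore ask how closely an online policy can follow the best offline schedule in every window of every channel sequence. For $M$ UEs, we determine the worst case factor up to $2^{O(M)}$. It is $M^{M/6}$, and MW does not attain it.

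\subsection{Related Literature}
Loss tolerant multicast was introduced in~\cite{source} and developed in~\cite{entropy}. MW scheduling is due to Tassiulas and Ephremides~\cite{te}. Debt based scheduling for delivery ratio requirements appears in~\cite{hbk}.

Andrews and Zhang~\cite{az1,az2} studied unicast scheduling over adversarial channels, assuming that some schedule serves the traffic of each window of a given length. For finite rate sets they gave stable tracking algorithms and showed that MW can build exponentially large queues. Lim, Jung and Andrews~\cite{lja} proved stability of MW for general interference constraints under a window condition with positive slack. Neely~\cite{neely} compares online control with policies that look a fixed number of slots ahead.

The closest benchmark to ours is that of Liang and Modiano~\cite{lm1,lm2}, who measure an adversary by the peak backlog of an offline schedule. Their guarantees in this model grow with the time horizon, and they treat the number of queues as a constant. Recent bounds on queue peaks~\cite{ltx} assume a load condition on the conditional mean arrivals in each slot. Competitive ratios for peak backlog have also been studied for fixed conflict graphs~\cite{chrobak,haas}. To our knowledge, the growth of the optimal ratio with the number of queues has not been determined for arbitrarily varying sets of binary service vectors.

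Several of our tools come from elsewhere. B\'ar\'any~\cite{barany} used the zonotope of the available moves as an invariant set in vector balancing games. Arguments over the subspaces spanned by a finite set of vectors occur in the perceptron boundedness theorem~\cite{bl}. Lemma~\ref{lem:path} uses a polyhedral error bound in the manner of Hoffman~\cite{hoffman}. H{\aa}stad~\cite{hastad} and Alon and V\~u~\cite{av} showed that systems with $M$ variables and unit coefficients can force solutions of size $M^{M/2}2^{-O(M)}$; we construct a version suited to our purpose. Proposition~\ref{prop:mw} combines such a system with the progress argument for the perceptron~\cite{novikoff}.

\subsection{Contributions}
\noindent$\bullet$ We propose the Zonotope Weight (ZW) policy. On every channel sequence, its worst excess loss is at most $M^{M/6}2^{O(M)}$ times one plus the offline optimum. It needs no slack and no knowledge of the horizon, a window length or the offline cost (Theorem~\ref{thm:upper}).\\
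$\bullet$ The same theorem shows that ZW has the stability property proved for MW in~\cite{source}, for i.i.d.\ channels and strictly feasible tolerances (Corollary~\ref{cor}).\\
$\bullet$ We prove a lower bound of $M^{M/6}2^{-O(M)}$ for all online policies, including randomized ones, in a system with one group and two PRBs (Theorem~\ref{thm:lower}).\\
$\bullet$ In that system, with constant token arrivals, the ratios of MW and MW-priority are at least the cube of the optimal ratio, up to $2^{O(M)}$ (Proposition~\ref{prop:mw}).

Sections~\ref{sec:model} and~\ref{sec:problem} give the model, the problem and the main theorem. Section~\ref{sec:queue} translates the problem into queues. Section~\ref{sec:policy} presents ZW, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} concludes. The proofs are collected in the appendix.

\section{System Model}\label{sec:model}
We use the model of~\cite{source}. There are $M$ UEs, partitioned into groups $G_1,\ldots,G_L$, and $N$ PRBs. In each sub-frame $t=0,1,\ldots$, group $i$ has one packet to be sent at rate $R_i$. UE $k$ can decode rates up to $r_{kj}[t]$ on PRB $j$. These numbers form the channel state, and the sequence of states is arbitrary.

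A feasible allocation gives each group at most one PRB and each PRB to at most one group. UE $k\in G_i$ is served if its group receives a PRB $j$ with $R_i\le r_{kj}[t]$. The vector $\mu^\Gamma[t]\in\{0,1\}^M$ indicates the UEs served by policy $\Gamma$. Every sub-frame without service counts as a loss, so $\ell^\Gamma_k[t]=1-\mu_k^\Gamma[t]$. UE $k$ tolerates a loss fraction $\tilde\ell_k\in[0,1]$, and we put $\lambda_k=1-\tilde\ell_k$.

We write $\|\cdot\|$ for the Euclidean norm, $e_k$ for the coordinate vectors and $\one$ for the all-ones vector. Vector inequalities, and the positive and negative parts in $x=x^+-x^-$, are taken coordinatewise.

\section{Problem Definition}\label{sec:problem}
\begin{mydef}\textit{Excess loss}: The excess loss of $\Gamma$ in the first $T$ sub-frames is
\[
V^\Gamma_T=\max_k\ \max_{0\le s\le t\le T}\ \sum_{\tau=s}^{t-1}\big(\ell^\Gamma_k[\tau]-\tilde\ell_k\big).
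\]
For a given channel sequence, $V^\star_T$ is its minimum over all sequences of feasible allocations.
\end{mydef}

Thus UE $k$ loses at most $\tilde\ell_k n+V_T^\Gamma$ packets in any $n$ consecutive sub-frames before $T$.

\begin{mydef}\textit{Competitive ratio}: A policy is online if its decisions depend only on the present and past channel states and on its own random choices. Its competitive ratio is the infimum of those $\alpha$ for which there is a constant $\alpha'$ with
\[
\mathbb E[V_T^\Gamma]\le\alpha V_T^\star+\alpha'
\]
for all $T$ and all fixed channel sequences.
\end{mydef}

\begin{mydef}\textit{Optimal ratio}: The optimal ratio of a system is the infimum of the competitive ratios of its online policies. We denote by $\alpha_M$ its supremum over all systems with $M$ UEs, that is, over the groups, the number of PRBs and the tolerances.
\end{mydef}

Let $C_M=8\cdot3^M M^{M/6+3/2}$. Our main result is as follows.

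\begin{theorem}\label{thm:main}
We have $\alpha_M\le C_M+1$ for all $M$, and $\alpha_M\ge M^{M/6}2^{-O(M)}$ as $M\to\infty$. Hence
\[
\log\alpha_M=\tfrac16M\log M+O(M).
\]
\end{theorem}
\begin{proof}
Combine Corollary~\ref{cor}(a) and Theorem~\ref{thm:lower} below.
\end{proof}

\section{Queueing System for Excess Loss}\label{sec:queue}
Given token arrivals $A[t]\in[0,1]^M$, the queues start at $Q^\Gamma[0]=0$ and evolve as
\begin{equation}\label{eq:queue}
Q^\Gamma[t+1]=\big(Q^\Gamma[t]+A[t]-\mu^\Gamma[t]\big)^+.
\end{equation}
The tokens in~\cite{source} are independent Bernoulli variables with means $\lambda_k$. We also use \emph{constant tokens}, $A[t]=\lambda$. In that case, define the deficit $X^\Gamma[t]=\sum_{\tau<t}(\lambda-\mu^\Gamma[\tau])$. Iterating~\eqref{eq:queue} gives $Q_k^\Gamma[t]=\max_{s\le t}(X^\Gamma_k[t]-X^\Gamma_k[s])$. Consequently,
\begin{gather}
V_T^\Gamma=\max_{t\le T}\|Q^\Gamma[t]\|_\infty,\label{eq:peak}\\
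Q^\Gamma[t]-Q^\Gamma[s]\ge X^\Gamma[t]-X^\Gamma[s]\quad(s\le t).\label{eq:deficit}
\end{gather}

For $\delta\ge0$, let $Q^{\Gamma,\delta}$ be the queue vector produced by the same service vectors $\mu^\Gamma[t]$ when $A[t]$ is replaced by $A[t]+\delta\one$. For i.i.d.\ channel states, $\Lambda^\circ$ is the set of $\lambda$ for which some randomized rule, depending only on the current channel state, serves every UE $k$ with probability greater than $\lambda_k$.

\section{Proposed Resource Allocation Algorithm}\label{sec:policy}
We would like to control the difference between the online and offline queues, but the offline queues are unknown. We therefore seek a convex potential whose subgradients at all nearby points agree on a best allocation.

\subsection{Construction of the Weights}
Two distinct service vectors differ by an element of
\[
\U=\{-1,0,1\}^M\setminus\{0\}.
\]
We say that $w,w'\in\mathbb R^M$ \emph{conflict} if $\ip uw>0>\ip u{w'}$ for some $u\in\U$. Let $Z=\sum_{u\in\U}[0,u]$ be the Minkowski sum of the segments from $0$ to $u$. This zonotope has support function
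\[
h(w)=\max_{z\in Z}\ip zw=\sum_{u\in\U}\ip uw^+.
\]

For a $d$-dimensional subspace $W$ spanned by elements of $\U$, put
\[
\kappa(W)=\max\frac{M^{d/2}}{\vol(u_1,\ldots,u_d)},\qquad\kappa(\{0\})=1.
\]
The maximum is over bases of $W$ taken from $\U$, and $\vol$ is the square root of the Gram determinant. This determinant is a positive integer, so $\kappa(W)\le M^{M/2}$. Appending $u\in\U\setminus W$ to a basis gives
\begin{equation}\label{eq:kappa}
\kappa(W+\mathbb Ru)\ge\frac{\sqrt M}{\dist(u,W)}\,\kappa(W)\ge\kappa(W).
\end{equation}
In particular, $\kappa$ is at least $1$ and is monotone under inclusion.

Let $W(w)$ be the span of the elements of $\U$ orthogonal to $w$, and write $\kappa(w)=\kappa(W(w))$. Set $\epsilon=\frac13M^{-M/6}$ and define the \emph{bonus}
\[
c(w)=\begin{cases}
\epsilon^3\Big(1+\dfrac{\dim W(w)}M\Big)\kappa(w),&\kappa(w)\ge2/\epsilon,\\
0,&\text{otherwise}.
\end{cases}
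\]
Since $\epsilon^3\kappa(w)\le1/27$, a nonzero bonus lies in $[2\epsilon^2,2/27]$.

\begin{mydef}\textit{Potential and prices}: The potential at $x\in\mathbb R^M$ is
\begin{equation}\label{eq:phi}
\Phi(x)=\max_{w}\Big\{\ip xw-\tfrac12\|w\|^2-h(w)+c(w)\Big\}.
\end{equation}
Any maximizer is called a price at $x$.
\end{mydef}

We have $W(v)\subseteq W(w)$ for all $v$ near $w$. Hence $c$ is bounded and upper semicontinuous, and prices exist. The function $\Phi$ is convex, and every price at $x$ is a subgradient at $x$. The key property is the following.

\begin{lemma}\label{lem:sep}
If $\|x-x'\|\le\epsilon$, then no price at $x$ conflicts with a price at $x'$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

The proof explains the exponent. Without the bonus, conflicts at distance $\epsilon$ arise only near subspaces with $\kappa\ge2/\epsilon$. A bonus of order $\epsilon^2$ draws the price onto the orthogonal complement of such a subspace. Letting the bonus grow in proportion to $\kappa$ prevents new conflicts. It remains bounded when $\epsilon^3M^{M/2}$ is a constant.

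For $q\ne0$, let $\hat q$ be the unique positive multiple of $q$ with $\Phi(\hat q)=1/2$; Appendix~\ref{app:upper} shows that it exists. For nonzero $q\ge0$, let $\mathcal P(q)$ be the set of all prices at points $x\ge0$ with $\|x-\hat q\|\le\epsilon/2$. For each $u\in\U$ that has positive inner product with some member of $\mathcal P(q)$, select one such member by a fixed rule. Let $\omega(q)$ be the sum of the selected vectors, and put $\omega(0)=0$. By Lemma~\ref{lem:sep}, no two members of $\mathcal P(q)$ conflict. Therefore, for $u\in\U$ and $w\in\mathcal P(q)$,
\begin{equation}\label{eq:agree}
\ip uw>0\ \Longrightarrow\ \ip u{\omega(q)}>0.
\end{equation}

\subsection{Zonotope Weight Resource Allocation $(\Gamma_Z)$}
In sub-frame $t$, the policy $\Gamma_Z$ chooses a feasible allocation whose service vector $\mu$ maximizes
\begin{equation}\label{eq:zw}
\ip{\omega(\tilde Q[t])}{\mu}.
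\end{equation}
In the basic version, $\tilde Q[t]=Q^{\Gamma_Z}[t]$. More generally, we allow any $\tilde Q[t]\ge0$ with $\|\tilde Q[t]-Q^{\Gamma_Z}[t]\|_\infty\le\Delta$, for a constant $\Delta$. This covers outdated queue lengths, as well as the bounded priority terms of~\cite{source}.

\begin{theorem}\label{thm:upper}
Take any channel sequence, any tokens $A[t]\in[0,1]^M$, any sequence $\Gamma$ of feasible allocations and any $\delta\ge0$. Put $b[s]=\|Q^{\Gamma,\delta}[s]\|_\infty+\Delta+1$. Then, for all $t$ and $k$,
\[
Q_k^{\Gamma_Z}[t]\le Q_k^{\Gamma,\delta}[t]+\max_{0\le s\le t}\big\{C_Mb[s]-\delta(t-s)\big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The schedule $\Gamma$ may depend on the whole future, and ZW depends on neither $\Gamma$ nor $\delta$. The proof uses only that service vectors are binary, so it also applies to other time varying allocation constraints.

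\begin{corollary}\label{cor}
(a) With constant tokens, on every channel sequence and for every $T$,
\[
V_T^{\Gamma_Z}\le(C_M+1)V_T^\star+C_M(\Delta+1).
\]
(b) With constant tokens, suppose that the average losses of some schedule on a given channel sequence converge to limits at most $\tilde\ell_k$, equality allowed. Then the upper limit of the average loss of each UE $k$ under $\Gamma_Z$ is at most $\tilde\ell_k$.\\
(c) If the channel states are i.i.d.\ and $\lambda\in\Lambda^\circ$, then $\sup_t\mathbb E\|Q^{\Gamma_Z}[t]\|_\infty<\infty$, with either Bernoulli or constant tokens.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{Computational Complexity}
Given $\omega$, problem~\eqref{eq:zw} is a maximum weight bipartite matching, as in~\cite{source}. The edge between group $i$ and PRB $j$ has weight $\sum_{k\in G_i:\,R_i\le r_{kj}[t]}\omega_k$. We do not have a polynomial time algorithm for $\omega$ itself. The weights do not depend on the current channel, however, and they may be computed from queue lengths that are up to $\Delta$ sub-frames old. This changes only the additive term in Corollary~\ref{cor}(a).

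\section{Lower Bounds for Online Resource Allocation}\label{sec:lower}
In this section, $L=1$, $N=2$, all tolerances are $1/2$, and tokens are constant. For an even integer $m\ge2$, write $m=K_1+\cdots+K_J$ with powers of two $K_1>\cdots>K_J\ge2$, and put
\[
n(m)=\prod_{j=1}^JK_j^{K_j}\ge4.
\]
Since $K_1>m/2$ and $\sum_jK_j\log_2(K_1/K_j)\le2K_1$, we have
\begin{equation}\label{eq:n}
(m/8)^m\le n(m)\le m^m.
\end{equation}

The adversary uses a long, nearly straight sequence of weight vectors, each determined by equations with coefficients in $\{-1,0,1\}$.

\begin{lemma}\label{lem:family}
Let $m\ge2$ be even, $M\ge6m+2\log_2m+2$ and $n=n(m)$. There are $w^{(0)},\ldots,w^{(n-1)}\in[0,n^2]^M$ such that:\\
(a) the orthogonal complement of each $w^{(p)}$ has a basis in $\U$;\\
(b) $w^{(p)}_1=n^2$ and $w^{(p)}_2=pn$;\\
(c) $\|w^{(p)}-w^{(p-1)}\|_\infty\le n$ for $p\ge1$;\\
(d) the numbers $D_p=\|w^{(p+1)}-2w^{(p)}+w^{(p-1)}\|_1$ satisfy $\sum_{p=1}^{n-2}D_p\le8n\log_2n$.
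\end{lemma}
\begin{proof}
See Appendix~\ref{app:family}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m$ and $M$ be as in Lemma~\ref{lem:family}, and let $B\ge8M^2$. In the system of this section, every randomized online policy $\Gamma$ satisfies
\[
\sup\mathbb E[V_T^\Gamma]\ge\frac{n(m)}{256M^2}\,B,
\]
where the supremum is over all $T$ and all channel sequences with $V_T^\star\le B$. Hence its competitive ratio is at least $M^{M/6}2^{-O(M)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Finally, the queue lengths themselves cannot replace the weights $\omega$. The next statement covers the MW and MW-priority rules of~\cite{source}, run with constant tokens.

\begin{proposition}\label{prop:mw}
In the system of this section, consider a deterministic online policy that always allocates a PRB and maximizes $\ip{\tilde Q[t]}\mu$, where $\tilde Q[t]$ is within a constant $\Delta$ of its queue vector in each coordinate. Its competitive ratio is at least $n(m)/2$ for every even $m\ge2$ with $2m+1\le M$. In particular, the ratio is at least $M^{M/2}2^{-O(M)}$.
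\end{proposition}
\begin{proof}
See Appendix~\ref{app:mw}.
\end{proof}

\section{Conclusions}\label{sec:conc}
We have extended throughput optimality for loss tolerant multicast to a comparison with offline schedules on every channel sequence. The worst case optimal competitive ratio for $M$ UEs is $M^{M/6}$, up to a factor $2^{O(M)}$. ZW attains this order, whereas MW with constant tokens does not. The ratio is far too large to serve as a design margin, and the lower bound shows that a practical multiplicative guarantee must restrict the channels or the system. The remaining factor $2^{O(M)}$, and the existence of a polynomial time policy with exponent $1/6$, are not settled here.

\appendix

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
Let $\Pi(x)$ be the Euclidean projection of $x$ onto $Z$, and let $\xi(x)=x-\Pi(x)$. We use the standard facts that projection onto a polytope is piecewise affine and $1$-Lipschitz, and that $\Pi(x)$ maximizes $\ip{\xi(x)}\cdot$ over $Z$. Define
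\[
E_x(w)=\tfrac12\|w-\xi(x)\|^2+\big[h(w)-\ip{\Pi(x)}w\big].
\]
Both terms are nonnegative, and both vanish at $w=\xi(x)$. The objective in~\eqref{eq:phi} equals
\begin{equation}\label{eq:obj}
\tfrac12\|\xi(x)\|^2-E_x(w)+c(w).
\end{equation}
Comparison with $\xi(x)$ shows that every price $w$ at $x$ satisfies
\begin{equation}\label{eq:excess}
E_x(w)\le c(w).
\end{equation}
Let $\|x-x'\|\le\epsilon$. Since $\|\xi(x)\|\le\|\xi(x')+x-x'\|$, we have
\begin{align*}
&E_x(w)-E_{x'}(w)\\
&\quad=\tfrac12\|\xi(x)\|^2-\tfrac12\|\xi(x')\|^2-\ip{x-x'}w\\
&\quad\le\ip{\xi(x')-w}{x-x'}+\tfrac12\|x-x'\|^2\\
&\quad\le\tfrac12\|\xi(x')-w\|^2+\epsilon^2.
\end{align*}
Thus, for every $w$,
\begin{equation}\label{eq:base}
E_x(w)\le2E_{x'}(w)+\epsilon^2.
\end{equation}

We need two auxiliary results. The first concerns prices with a positive bonus.

\begin{lemma}\label{lem:gap}
If $w$ is a price at some point $x$, there is no $u\in\U$ with $0<|\ip uw|\le3c(w)$.
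\end{lemma}
\begin{proof}
Suppose that $0<\ip uw\le3c(w)$, changing the sign of $u$ if necessary. Then $c(w)>0$. Let $\mathcal C$ be the cone of vectors $v$ such that $\ip{u'}v\ge0$ for all $u'\in\U$ with $\ip{u'}w\ge0$. As $\U=-\U$, this cone lies in $W(w)^\perp$. On $\mathcal C$ we have $h(v)=\ip av$, where $a$ is the sum of the $u'\in\U$ with $\ip{u'}w>0$.

The points of $W(w)^\perp$ near $w$ lie in $\mathcal C$ and have the same bonus as $w$. Optimality of $w$ therefore makes $x-a-w$ orthogonal to $W(w)^\perp$. Comparing the objective in~\eqref{eq:phi} at $v$ and at $w$ now gives
\begin{equation}\label{eq:cell}
c(v)-c(w)\le\tfrac12\|v-w\|^2\qquad(v\in\mathcal C).
\end{equation}

We construct a point that violates~\eqref{eq:cell}. Start at $v_0=w$. While $\ip u{v_j}>0$, move from $v_j$ along the orthogonal projection of $-u$ onto $W(v_j)^\perp$. Stop at the first point $v_{j+1}$ orthogonal to an element of $\U\setminus W(v_j)$. This happens no later than the moment at which the inner product with $u$ reaches zero.

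During this motion, no inner product with an element of $\U$ crosses zero, and those equal to zero remain so. Hence $v_{j+1}\in\mathcal C$ and $W(v_{j+1})\supsetneq W(v_j)$. The process thus ends at some $v=v_{I+1}$ with $u\in W(v)$.

In step $j$, the inner product with $u$ falls at rate $\dist(u,W(v_j))$ per unit length. This rate is at least $\eta=\dist(u,W(v_I))>0$. By~\eqref{eq:kappa}, $\kappa(v)\ge\sqrt M\kappa(w)/\eta$. Therefore
\[
\|v-w\|\le\frac{3c(w)}\eta\le\frac{6\epsilon^3\kappa(w)}\eta\le\frac{6\epsilon^3\kappa(v)}{\sqrt M}.
\]
Using $\epsilon^3\kappa(v)\le1/27$, we obtain $\frac12\|v-w\|^2\le\frac23\epsilon^3\kappa(v)/M$. On the other hand, $\kappa(v)\ge\kappa(w)\ge2/\epsilon$ and $\dim W(v)>\dim W(w)$. Hence $c(v)-c(w)\ge\epsilon^3\kappa(v)/M$, contradicting~\eqref{eq:cell}.
\end{proof}

The second result locates the conflicts that would occur without the bonus.

\begin{lemma}\label{lem:path}
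If $\|x-x'\|\le\epsilon$ and $\xi(x)$ conflicts with $\xi(x')$, then $\kappa(\xi(y))\ge2/\epsilon$ for some $y$ on the segment $[x,x']$.
\end{lemma}
\begin{proof}
Let $y_\tau=x+\tau(x'-x)$ and $s(\tau)=\ip u{\xi(y_\tau)}$ for $0\le\tau\le1$, where $u\in\U$ is chosen so that $s(0)>0>s(1)$. For $z\in Z$, define
\[
\varphi(z)=\max\{a\ge0:z+au\in Z\}.
\]
This is a minimum of finitely many affine functions, so it is continuous. Write $Z=Z_0+[-u,u]$, where $Z_0$ is the sum of the segments other than $[0,u]$ and $[0,-u]$. The point $\Pi(y_\tau)$ maximizes $\ip{\xi(y_\tau)}\cdot$ over $Z$. If $s(\tau)>0$, this gives $\varphi(\Pi(y_\tau))=0$. If $s(\tau)<0$, it gives $\Pi(y_\tau)\in Z_0-u$, and so $\varphi(\Pi(y_\tau))\ge2$.

Put $\tau_1=\inf\{\tau:s(\tau)<0\}$ and $\tau_0=\sup\{\tau<\tau_1:s(\tau)>0\}$. Then $s=0$ on $[\tau_0,\tau_1]$. By continuity, $\varphi(\Pi(y_\tau))$ increases by at least $2$ across this interval.

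Cut the interval into finitely many pieces, in the interior of which the signs of all $\ip{u'}{\xi(y_\tau)}$, $u'\in\U$, are constant. On one piece, let $W$ be the common value of $W(\xi(y_\tau))$ in the interior. Then $u\in W$, and $\Pi(y_\tau)$ stays in a fixed face $F$ of $Z$, which is a translate of $\sum_{u'\in\U\cap W}[0,u']$. For $z\in F$, the conditions $z+au\in Z$ and $z+au\in F$ are equivalent.

Describe $F$ in its affine hull by facet inequalities $\ip{\nu_i}z\le f_i$, with unit vectors $\nu_i\in W$. On $F$ we then have
\[
\varphi(z)=\min_{i:\,\ip{\nu_i}u>0}\frac{f_i-\ip{\nu_i}z}{\ip{\nu_i}u}.
\]
Facet $i$ of the zonotope $F$ is parallel to a hyperplane $W_i$ of $W$ spanned by elements of $\U$. Each denominator above equals $\dist(u,W_i)$, which is at least $1/\kappa(W)$ by~\eqref{eq:kappa}. Thus $\varphi$ is $\kappa(W)$-Lipschitz on $F$. Summing over the pieces gives $2\le\epsilon\max\kappa(W)$, as required.
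\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $w$ and $w'$ be prices at $x$ and $x'$, and suppose that $\ip uw>0>\ip u{w'}$ with $u\in\U$.

First let $c(w)=c(w')=0$. By~\eqref{eq:excess}, $w=\xi(x)$ and $w'=\xi(x')$. Lemma~\ref{lem:path} gives $y\in[x,x']$ for which $v=\xi(y)$ has $c(v)\ge2\epsilon^2$. Since $E_y(v)=0$, inequality~\eqref{eq:base} gives $E_x(v)\le\epsilon^2$. Hence~\eqref{eq:obj} is larger at $v$ than at $w$, a contradiction.

Otherwise, by symmetry, assume $c(w')>0$. Write $\Pi(x)=z_0+\sigma u$ with $z_0\in Z_0$ and $|\sigma|\le1$, where $Z=Z_0+[-u,u]$ as above. For every $v$,
\[
E_x(v)\ge|\ip uv|-\sigma\ip uv.
\]
If $\sigma<0$, then $0<\ip uw\le E_x(w)\le c(w)$. If $\sigma\ge0$, then~\eqref{eq:excess} and~\eqref{eq:base} give
\[
0<|\ip u{w'}|\le E_x(w')\le2c(w')+\epsilon^2\le3c(w').
\]
Both conclusions contradict Lemma~\ref{lem:gap}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
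\begin{proof}
\emph{Step 1: a norm.} By~\eqref{eq:obj},
\[
\tfrac12\dist(x,Z)^2\le\Phi(x)\le\tfrac12\dist(x,Z)^2+\tfrac2{27}.
\]
Hence $\mathcal K=\{x:\Phi(x)\le1/2\}$ is compact and convex, with $0$ in its interior. Like $h$ and $c$, it is invariant under permutations and sign changes of coordinates. Let $\rho=\max\{a:ae_1\in\mathcal K\}$. Points of $Z$ have first coordinate at most $3^{M-1}$, so $\rho\le3^{M-1}+1\le2\cdot3^{M-1}$.

Let $\Psi$ be the norm whose ball of radius $\rho$ is $\mathcal K$. Then $\Psi(e_k)=1$, and sign invariance gives
\[
\|x\|_\infty\le\Psi(x)\le\|x\|_1.
\]
For $x\ne0$ we have $\hat x=\rho x/\Psi(x)$. If $\Psi(x)>C_M\|x-q\|_\infty$, then $q\ne0$, and the triangle inequality gives
\begin{equation}\label{eq:near}
\|\hat x-\hat q\|\le2\rho\sqrt M\,\frac{\Psi(x-q)}{\Psi(x)}\le\frac{2\rho M^{3/2}}{C_M}\le\frac\epsilon2.
\end{equation}

\emph{Step 2: supporting vectors.} Let $x\ge0$ be nonzero and let $w$ be a price at $\hat x$. Changing the sign of $w_k$ affects only the first term in~\eqref{eq:phi}. Thus $w_k\ge0$ if $x_k>0$. If $x_k=0$, the changed vector is also a price, and Lemma~\ref{lem:sep} forces $w_k=0$.

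Since $w$ is a subgradient, $\ip w{\hat x}\ge\Phi(\hat x)-\Phi(0)>0$, and $\ip wy\le\ip w{\hat x}$ for $y\in\mathcal K$. The vector $g=\rho w/\ip w{\hat x}$ therefore satisfies
\[
\ip gx=\Psi(x),\qquad\ip gy\le\Psi(y)\quad\text{for all }y.
\]
It is nonnegative and vanishes where $x$ does. Also $\ip g\one\ge1$, because $\|x\|_\infty\le\ip gx$.

\emph{Step 3: drift.} Write $Q,\mu$ for the queues and services of $\Gamma_Z$, and let $z[t]=(Q[t]-Q^{\Gamma,\delta}[t])^+$. We claim that
\begin{equation}\label{eq:drift}
\Psi(z[t+1])\le\max\big\{C_Mb[t+1],\ \Psi(z[t])-\delta\big\}.
\end{equation}
Put $x=z[t+1]$ and suppose that $\Psi(x)>C_Mb[t+1]$. We have $0\le Q[t+1]-x\le Q^{\Gamma,\delta}[t+1]$ and $\|Q[t+1]-Q[t]\|_\infty\le1$. Thus $\|x-\tilde Q[t]\|_\infty\le b[t+1]$.

Take $w$ and $g$ from Step 2. By~\eqref{eq:near}, $w\in\mathcal P(\tilde Q[t])$. The vector $u=\mu^\Gamma[t]-\mu[t]$ lies in $\U\cup\{0\}$, and $\ip u{\omega(\tilde Q[t])}\le0$ by~\eqref{eq:zw}. Hence $\ip gu\le0$ by~\eqref{eq:agree}.

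If $g_k>0$, then $x_k>0$ and so $Q_k[t+1]>0$. The truncation in~\eqref{eq:queue} is then inactive for $Q_k$, which gives $x_k\le z_k[t]+u_k-\delta$. Consequently,
\[
\Psi(x)=\ip gx\le\ip g{z[t]+u-\delta\one}\le\Psi(z[t])-\delta.
\]
This proves~\eqref{eq:drift}. The theorem follows by iterating from $z[0]=0$ and using $z_k[t]\le\Psi(z[t])$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
\begin{proof}
For (a), apply Theorem~\ref{thm:upper} with $\delta=0$ to a schedule attaining $V_T^\star$, and use~\eqref{eq:peak}.

For (b), the given schedule has deficits $X_k[t]=a_kt+o(t)$ with $a_k\le0$. Thus $V_T^\star=o(T)$, and (a) gives $V_T^{\Gamma_Z}=o(T)$.

For (c), choose $\delta>0$ and a randomized rule $\Gamma$, depending only on the current channel state, with mean service at least $\lambda+2\delta\one$. The variables $A_k[t]+\delta-\mu_k^\Gamma[t]$ are i.i.d.\ in $t$, lie in an interval of length $2$, and have mean at most $-\delta$. By Hoeffding's lemma, their moment generating function at $\delta$ is at most $e^{-\delta^2/2}$. Since $Q_k^{\Gamma,\delta}[s]$ is the maximum of their backward partial sums,
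\[
\mathbb E\,e^{\delta Q_k^{\Gamma,\delta}[s]}\le\sum_{j\ge0}e^{-j\delta^2/2}.
\]
Hence $\sup_s\mathbb Ee^{\delta b[s]}<\infty$. Let $Y_t=\max_{s\le t}\{b[s]-\delta(t-s)/C_M\}$. Then
\[
\mathbb Ee^{\delta Y_t}\le\sum_{s\le t}e^{-\delta^2(t-s)/C_M}\,\mathbb Ee^{\delta b[s]}
\]
is bounded uniformly in $t$. Theorem~\ref{thm:upper} gives $\|Q^{\Gamma_Z}[t]\|_\infty\le(C_M+1)Y_t$, which proves (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:family}}\label{app:family}
\begin{proof}
All equations below are homogeneous, with coefficients in $\{-1,0,1\}$.

\emph{Step 1: an amplifier.} Let $K\ge2$ be a power of two. Take a $K\times K$ Hadamard matrix $H$, so that $H^{\mathsf T}H=KI$, and change the signs of rows so that its last column is $\one$. Given an input $x_0$, introduce $x_1,\ldots,x_K$ and $y\in\mathbb R^K$ with
\[
y=H(x_0,\ldots,x_{K-1})^{\mathsf T},\qquad(x_1,\ldots,x_K)^{\mathsf T}=H^{\mathsf T}y.
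\]
For each input there is a unique solution, and it has $x_i=K^ix_0$. For $x_0=1$, each $y_j$ differs from $K^{K-1}$ by at most $\sum_{i<K-1}K^i$, and so lies in $[1,K^K]$.

Chain such blocks for $K_1,\ldots,K_J$, using the last $x$ variable of each as the input of the next. We call the result an \emph{amplifier}. It has $2m$ equations and $2m$ variables besides its input. Each variable equals the input times a fixed number in $[1,n]$. For input $1$, the $x$ variables form a sequence $1=x_0<\cdots<x_m=n$. Its consecutive ratios are powers of two, at most $2^\theta$, where $\theta=\log_2K_1$. We call $x_m$ the output.

\emph{Step 2: the system for $p$.} Take an amplifier with a free input $x_0$ and feed its output to a second amplifier. We describe the solution with $x_0=1$. The second output is then $n^2$.

For $0\le j<\log_2n$, let $i(j)$ satisfy $x_{i(j)}\le2^j<x_{i(j)+1}$ in the first amplifier. Then $2^j=2^{a(j)}x_{i(j)}$ with $0\le a(j)<\theta$. Write $p=\sum_jp_j2^j$ in binary. For $a=\theta-1,\ldots,0$, introduce two variables by
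\[
f_a=f_{a+1}+f'_{a+1}+\sum_{j:\,a(j)=a}p_jx_{i(j)},\qquad f'_a=f_a,
\]
where $f_\theta$ and $f'_\theta$ stand for zero. For fixed $a$ the indices $i(j)$ are distinct, so the coefficients are as required. The solution is
\begin{equation}\label{eq:horner}
f_a=2^{-a}\sum_{j:\,a(j)\ge a}p_j2^j\in[0,n],\qquad f_0=p.
\end{equation}
Feed $f_0$ to a third amplifier, whose output is $pn$.

We have used $6m+2\theta+1\le M$ variables. Set each remaining variable to zero by an equation, and number the second and third outputs $1$ and $2$. Let $w^{(p)}$ be the solution with $x_0=1$. The solution space is the line through $w^{(p)}$, so the coefficient vectors span its orthogonal complement. This proves (a). Properties (b) and (c), and the range $[0,n^2]$, follow from the values computed above.

Every coordinate other than the $f_a$ and $f_a'$ is affine in $p$. As $p$ runs from $0$ to $n-1$, the bit $p_j$ changes fewer than $n/2^j$ times. By~\eqref{eq:horner}, the total variation of $f_a$ is at most $2^{-a}n\log_2n$. The variations of all the $f_a$ and $f'_a$ thus sum to at most $4n\log_2n$. The absolute second differences sum to at most twice this amount, proving (d).
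\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For $u\in\U$, we use two channel patterns, each lasting two sub-frames. In the first sub-frame of either pattern, both PRBs give the service vector $\one-u^+$.\\
$\bullet$ In a \emph{push} of $u$, both PRBs give $u^-$ in the second sub-frame. The deficit changes by $u$.\\
$\bullet$ In an \emph{offer} of $u$, the PRBs give $u^-$ and $u^+$ in the second sub-frame. Choosing the first \emph{accepts} the offer and changes the deficit by $u$. Choosing the second \emph{declines} it and leaves the deficit unchanged.

Leaving the group unscheduled can only increase the deficit. By~\eqref{eq:deficit}, if $w\ge0$ and $\ip wu=0$, no policy can decrease $\ip wQ$ over an offer of $u$.

\begin{proof}
Let $S$ be the supremum in the theorem, which we may assume finite. Put $n=n(m)$ and $\beta=B/4\ge2M^2$. Call a finite sequence of pushes and offers \emph{closed} if some schedule keeps $\|X[t]\|_\infty\le2\beta$ throughout and ends with $X=0$. Closed sequences have $V^\star_T\le B$. Hence the expected final queue vector $q$ of $\Gamma$ on a closed sequence lies in $[0,S]^M$. Define
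\[
F(p)=\sup\ip{w^{(p)}}q\in[0,Mn^2S],
\]
the supremum being over closed sequences. We show that, for $1\le p\le n-2$,
\begin{equation}\label{eq:convex}
F(p+1)-2F(p)+F(p-1)\ge\tfrac12\beta n-SD_p.
\end{equation}

\emph{Step 1: a hidden displacement.} Let $u_1,\ldots,u_{M-1}$ be the basis in Lemma~\ref{lem:family}(a). The vector $v=e_2-(p/n)e_1$ is orthogonal to $w^{(p)}$. Rounding the coefficients of $\beta v$ in this basis gives $d=\sum_ia_iu_i$, with integers $a_i$ and $\|d-\beta v\|_\infty\le M/2$. Changing signs of basis vectors, we may assume $a_i\ge0$. By Lemma~\ref{lem:family}(b) and (c),
\begin{align}
\ip{w^{(p-1)}}d&=\ip{w^{(p-1)}-w^{(p)}}d\nonumber\\
&\le-\beta n+\tfrac12M^2n\le-\tfrac12\beta n.\label{eq:gain}
\end{align}

Make a list containing $a_i$ offers of each $u_i$. Give the $j$th offer of $u_i$ the label $j/a_i$, and sort by label. A prefix ending at label $\tau$ contains a number of copies of $u_i$ within $1$ of $\tau a_i$. Its sum is therefore within $M-1$ of $\tau d$ in each coordinate. A schedule that starts with zero deficit and accepts the entire list reaches $d$, and it keeps $\|X\|_\infty\le\beta+2M\le2\beta$.

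\emph{Step 2: two continuations.} Append the list to any closed sequence. Let $q_0$ and $q$ be the expected queue vectors of $\Gamma$ before and after the list. Then $\ip{w^{(p)}}q\ge\ip{w^{(p)}}{q_0}$. The extended sequence is closed, since the offline schedule can decline every new offer. Hence $q\in[0,S]^M$ and
\[
F(p+1)\ge\ip{w^{(p+1)}}q.
\]
Now append pushes with sum $-d$ that take each coordinate of $d$ monotonically to zero. This sequence is also closed, since the offline schedule can instead accept every offer in the list. The online policy has the same distribution of decisions on the common prefix. By~\eqref{eq:deficit}, its expected final queue vector is at least $q-d$. With~\eqref{eq:gain}, this gives
\[
F(p-1)\ge\ip{w^{(p-1)}}q+\tfrac12\beta n.
\]
Adding the two inequalities, we get
\[
F(p+1)+F(p-1)\ge2\ip{w^{(p)}}{q_0}-SD_p+\tfrac12\beta n.
\]
Taking the supremum over the initial closed sequence proves~\eqref{eq:convex}.

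\emph{Step 3: summation.} Multiply~\eqref{eq:convex} by $p(n-1-p)$ and sum over $1\le p\le n-2$. The left side becomes
\[
(n-2)\big(F(0)+F(n-1)\big)-2\sum_{p=1}^{n-2}F(p)\le2Mn^3S.
\]
Each multiplier is at most $n^2/4$. Their sum is $n(n-1)(n-2)/6\ge n^3/16$, since $n\ge4$. By Lemma~\ref{lem:family}(d),
\[
2Mn^3S\ge\frac{\beta n^4}{32}-2Sn^3\log_2n.
\]
As $M+\log_2n\le M^2$, we obtain $S\ge Bn/(256M^2)$.

Since $B$ is arbitrarily large, the competitive ratio is at least $n/(256M^2)$, whatever the additive constant. The largest admissible $m$ is $M/6-O(\log M)$, and~\eqref{eq:n} gives the last assertion.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mw}}\label{app:mw}
\begin{proof}
Identify the first $2m+1$ UEs with the variables of one amplifier, with the input numbered $1$ and the output numbered $2$. Extend vectors by zero on the other UEs. Let $u_1,\ldots,u_{2m}\in\U$ be the coefficient vectors of the equations, and let $y$ be the solution with input $1$. The $u_i$ form a basis of $y^\perp$ in $\mathbb R^{2m+1}$. After changing their signs, we can write
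\[
e_2-ne_1=\sum_ia_iu_i,\qquad a_i\ge0,
\]
where $n=n(m)$. The first coordinate shows that $\sum_ia_i\ge n$. Since $y$ is positive on these UEs, each $u_i$ has an entry $-1$. There is also a vector $w\ge0$ with $\ip w{u_i}=1$ for all $i$: solve these equations in $\mathbb R^{2m+1}$ and add a large multiple of $y$.

Fix an integer $\beta\ge2M(\Delta+1)$. Whenever the policy's queue vector $Q$ has $\ip Q{u_i}<\beta/2$ for some $i$, append the following round. Choose a coordinate $k$ in which $u_i$ equals $-1$. Make $\beta$ pushes of $e_k$, one offer of $u_i$, and $\beta$ pushes of $-e_k$. The schedule that declines all offers keeps each deficit in $[-1/2,\beta]$, so $V_T^\star\le\beta+1$ throughout.

At the second sub-frame of the offer, the policy's queue vector is within $1$ of $Q+\beta e_k$ in each coordinate. Its weights then satisfy
\[
\ip{\tilde Q}{u_i}<\beta/2-\beta+M(\Delta+1)\le0,
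\]
so it accepts. By~\eqref{eq:deficit}, the round increases $\ip wQ$ by at least $1$.

If the rounds never end, the queues are unbounded and the ratio is infinite. Otherwise, we reach a state with $\ip Q{u_i}\ge\beta/2$ for all $i$. In that state,
\[
Q_2=nQ_1+\sum_ia_i\ip Q{u_i}\ge n\beta/2.
\]
Letting $\beta\to\infty$ gives a ratio of at least $n/2$. Finally, take $m=M/2-O(1)$ in~\eqref{eq:n}.
\end{proof}

\end{document}
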